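# Identifiability of Exponential Power Mixtures: An Elementary Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Liang's theorem says that finite mixtures of exponential power distributions are identifiable in every dimension, with the centres, scatter matrices and positive shape parameters all free to vary. Their argument combines earlier results on elliptical mixtures with characteristic functions and estimates for ratios of Gamma functions. We give a one-page proof of the full theorem by elementary calculus. If some shape parameter is not an even integer, we expand about the corresponding centre and find a power that Taylor's theorem forbids. If all the shapes are even integers, the log-densities are polynomials and one component dominates along a ray. No earlier identifiability result is used.

*Key words:* Exponential power mixtures, generalised Gaussian distributions, identifiability, linear independence, and Taylor expansion.

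*Short title:* Identifiability of exponential power mixtures

## 1 Introduction

Exponential power distributions (EPDs) extend the Gaussian family by a shape parameter $\beta>0$, which controls the weight of the tails. Zhang and Liang (2007, 2010) used finite mixtures of these distributions for clustering. The fitted components can be interpreted as clusters only if the mixture density determines them. This property, identifiability, is Theorem 1 of Zhang and Liang (2007), and their consistency theory is built on it.

The classical approach is due to Teicher (1963), who ordered components by the limiting behaviour of a transform, and to Yakowitz and Spragins (1968), who showed that identifiability is equivalent to linear independence. Holzmann, Munk and Gneiting (2006) developed this approach for elliptical distributions. Zhang and Liang take two results from that paper: identifiability of EPD mixtures whose shapes exceed 1, and a reduction to one dimension. For the heavier tails they differentiate characteristic functions to high order and compare the resulting moments, using two lemmas derived from Stirling-type bounds.

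In later work, Dang, Browne and McNicholas (2015) rely on Zhang and Liang (2010) for identifiability. Ho and Nguyen (2015) study a stronger notion that involves derivatives with respect to the parameters. Fraiman, Moreno and Ransford (2024) give a short criterion based on a theorem of Borel (1897), but it requires entire characteristic functions and so excludes $\beta\le 1$.

The difficulty is that tails alone cannot separate all EPDs. For example,

$$
e^{-|x+1|}-(e+e^{-1})e^{-|x|}+e^{-|x-1|}=0\qquad\text{whenever } |x|\ge 1 .
$$

The goal of this paper is to show that the problem becomes easy when one looks at the centres. An EPD density is smooth away from its centre. Hence, in a vanishing linear combination, the terms sharing a centre must add up to a smooth function. Along a line through that centre, a term of shape $\beta$ expands in the powers $|t|^{n\beta}$. We take the smallest shape there that is not an even integer and let $n$ be a large prime. Then $|t|^{n\beta}$ can come neither from another shape nor from a smooth function, so its coefficient must vanish. This gives $\sum_k a_kc_k^n=0$ for all large primes $n$, with non-zero $a_k$ and distinct positive $c_k$, which is impossible.

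Several ingredients are borrowed. The passage to linear independence and the choice of a direction that separates the parameters go back to Yakowitz and Spragins (1968). Our treatment of even shapes is Teicher's dominance argument, and its conclusion is also a special case of Borel's theorem. Separating functions by their points of non-smoothness is folklore, familiar from the functions $|x-a|$, and so is the use of prime indices to isolate terms of a series. Our contribution is to combine these last two devices for EPDs.

Section 2 fixes the notation. Section 3 states the theorem and compares the two arguments, and Section 4 concludes. The complete proof is in the Appendix.

## 2 Mixtures of exponential power distributions

Let $\Theta=\mathbb R^p\times S\times(0,\infty)$, where $S$ is the set of symmetric positive definite $p\times p$ matrices. For $\theta=(\mu,\Sigma,\beta)\in\Theta$, the EPD with centre $\mu$, scatter matrix $\Sigma$ and shape $\beta$ has density

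$$
g(x|\theta)=C(\theta)\,e^{-h(x|\theta)},\qquad
h(x|\theta)=\{(x-\mu)^T\Sigma^{-1}(x-\mu)\}^{\beta/2}.
$$

All we need to know about the normalising constant $C(\theta)$ is that it is positive. We call a shape *even* if it belongs to $\{2,4,6,\ldots\}$.

An EPD mixture with $m$ components has density

$$
f(x)=\sum_{k=1}^m\pi_k\,g(x|\theta_k),\qquad \pi_k>0,\quad \sum_{k=1}^m\pi_k=1,
$$

where $\theta_1,\ldots,\theta_m\in\Theta$ are distinct. Distinctness is the usual convention that repeated components are merged. Without it, $m$ could not be identified in any family.

## 3 Theoretical properties

### 3.1 Identifiability

Consider two EPD mixtures with the same density,

$$
\sum_{k=1}^m\pi_k\,g(x|\theta_k)=\sum_{k=1}^{m^*}\pi_k^*\,g(x|\theta_k^*),\qquad x\in\mathbb R^p. \tag{3.1}
$$

Since the densities are continuous, this is equivalent to equality of the two distributions. Identifiability means that (3.1) forces $m=m^*$ and, after relabelling, $(\pi_k,\theta_k)=(\pi_k^*,\theta_k^*)$ for every $k$.

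**Theorem 1** (Zhang and Liang). *Let $1\le p<\infty$. The densities $g(\cdot|\theta)$, $\theta\in\Theta$, are linearly independent, and finite EPD mixtures on $\mathbb R^p$ are identifiable.*

**Remark 3.1** It is not enough to examine the first singular term at a centre. For instance,

$$
2e^{-|t|^{1/2}}-e^{-2|t|^{1/2}}-e^{-|t|}=|t|^{3/2}+O(t^2).
$$

The power $|t|^{1/2}$ cancels between two components of the same shape, and $|t|$ cancels between components of different shapes. In the proof, the choice of a large prime $n$ rules out the second kind of cancellation, and letting $n\to\infty$ rules out the first.

### 3.2 Comparison with the moment argument

The proof in the Appendix dispenses with both results of Holzmann, Munk and Gneiting (2006), with the Fourier transform, and with both Gamma function lemmas. It treats all dimensions together, and the value $\beta=1$ plays no special role.

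**Remark 3.2** The proof also covers a case in which the moment argument of the 2007 manuscript needs repair. The weight $w_j$ in equation (8.3) there is the ratio of the $k$th moments of components $j$ and $m$ about $\mu_m$, with $k$ even. The argument requires $w_j\to0$ as $k\to\infty$ for every $j\ne m$. Suppose the two components differ only by a shift $d\neq0$, and let $Y$ have their common centred distribution. By the symmetry of $Y$,

$$
w_j=\frac{E(Y+d)^k}{EY^k}=\frac{1}{EY^k}\sum_{0\le r\le k,\ r\text{ even}}\binom kr d^{\,k-r}\,EY^r\ \ge\ 1 .
$$

So the limit asserted in (8.5) of that manuscript fails for such a pair. This remark concerns only the 2007 manuscript, as we have not examined the proof accompanying the 2010 article.

## 4 Conclusion

We have proved that finite EPD mixtures are identifiable over the whole parameter space and in every dimension. Components whose shapes are not even, including all the heavy tailed ones, are detected by an expansion at their centres. Tails are needed only when every shape is even, and in that case comparing tails amounts to comparing polynomials.

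## Appendix: Proof of the main theorem

We use two elementary facts.

**(F1)** *Finitely many distinct real polynomials on $\mathbb R^p$ take distinct values at some point $v\neq0$.* The product of $\|v\|^2$ and their pairwise differences is a non-zero polynomial, and any point where it does not vanish will do.

**(F2)** *If a finite sum $\sum b_\alpha t^\alpha$ over distinct exponents $\alpha\le\gamma$ is $o(t^\gamma)$ as $t\downarrow0$, then every $b_\alpha$ is zero.* Otherwise, dividing by the lowest power with a non-zero coefficient and letting $t\downarrow0$ gives a contradiction.

**Proof of Theorem 1:** Linear independence implies identifiability, because it forces each $\theta$ to carry the same weight on both sides of (3.1). Suppose, then, that linear independence fails. Absorbing the normalising constants into the coefficients, we have

$$
\sum_{k=1}^m a_k\,e^{-h_k(x)}=0,\qquad x\in\mathbb R^p, \tag{A.1}
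$$

where $m\ge1$, every $a_k\ne0$, $h_k=h(\cdot|\theta_k)$, and the $\theta_k=(\mu_k,\Sigma_k,\beta_k)$ are distinct.

*Case 1: some shape is not even.* Let $\beta$ be the smallest such shape, and let $\mu$ be the centre of a component with this shape. Put

$$
I=\{k:\mu_k=\mu\},\qquad J=\{k\in I:\beta_k=\beta\}\neq\emptyset .
$$

The matrices $\Sigma_k$, $k\in J$, are distinct. By (F1) we can choose $v\ne0$ so that the positive numbers $c_k=(v^T\Sigma_k^{-1}v)^{\beta_k/2}$ are distinct for $k\in J$. On the line $x=\mu+tv$, equation (A.1) reads

$$
G(t):=\sum_{k\in I}a_k\,e^{-c_k|t|^{\beta_k}}=-\sum_{k\notin I}a_k\,e^{-h_k(\mu+tv)} .
$$

The right side is infinitely differentiable near $t=0$, because none of its terms is centred at $\mu$. The left side shows that $G(-t)=G(t)$. Hence the Taylor polynomials of $G$ at $0$ contain only even integer powers of $t$. On the other hand, the exponential series gives

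$$
G(t)=\sum_{k\in I}\sum_{n=0}^\infty \frac{a_k(-c_k)^n}{n!}\,t^{n\beta_k},\qquad t>0. \tag{A.2}
$$

For any $\gamma>0$, keeping only the exponents at most $\gamma$ in either expansion leaves a finite sum with error $o(t^\gamma)$. By (F2), the two finite sums have the same coefficients. Thus *the total coefficient of $t^\gamma$ in (A.2) is zero unless $\gamma$ is an even integer.*

Next, none of the numbers

$$
\beta/2\qquad\text{and}\qquad\beta/\beta_k,\quad k\in I\setminus J,
$$

is an integer. For $\beta/2$ this holds by the choice of $\beta$. If $\beta/\beta_k$ were an integer, then $\beta_k<\beta$, so $\beta_k$ would be even by minimality, and its multiple $\beta$ would be even too.

A non-integer remains a non-integer when multiplied by a sufficiently large prime: if it is rational, any prime exceeding its denominator will do. Therefore, for every large prime $n$, the exponent $n\beta$ is neither an even integer nor an integer multiple of any $\beta_k$ with $k\in I\setminus J$. So the coefficient of $t^{n\beta}$ in (A.2) is zero, and only the indices in $J$ contribute to it. That is,

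$$
\sum_{k\in J}a_k\,c_k^{\,n}=0\qquad\text{for all large primes } n .
$$

Let $c_j$ be the largest of the distinct numbers $c_k$, $k\in J$. Dividing by $c_j^{\,n}$ and letting $n\to\infty$ through the primes gives $a_j=0$, a contradiction.

*Case 2: every shape is even.* Now each $h_k$ is a polynomial. These polynomials are distinct, since $h_k$ determines $\mu_k$ as its only zero, $\beta_k$ as its degree, and then $\Sigma_k$ through $h_k^{2/\beta_k}$. They all have minimum value $0$, so no two differ by a constant.

By (F1), choose $v$ so that the numbers $h_k(v)-h_k(0)$ are distinct. For $k\ne j$, the polynomial $t\mapsto h_k(tv)-h_j(tv)$ takes different values at $t=0$ and $t=1$, so it tends to $+\infty$ or $-\infty$ as $t\to\infty$. Let $j$ be the index for which $h_j(tv)$ is eventually smallest. Then (A.1) gives

$$
a_j=-\sum_{k\ne j}a_k\,e^{-\{h_k(tv)-h_j(tv)\}}\longrightarrow0\qquad(t\to\infty),
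$$

again a contradiction. ∎
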